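# How Many Dither Pairs Make High-Order Lie Bracket Extremum Seeking Independent of Coordinates?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extremum seeking (ES) with Lie brackets of several odd orders converges exponentially for separable costs with flat minima of unknown degrees, using $n$ dither pairs per order in dimension $n$. A rotation of the cost can destroy this property. We ask how many pairs restore it. If each pair acts along the direction that it probes, the optimal number for degree $m$ is of order $n^{m/2}$. For stability in all linear coordinates, such pairs must form a Hilbert identity, and their least number is the least $N$ for which $\ell_2^n$ embeds isometrically into $\ell_m^N$. If a pair may probe one direction and act along another, the optimal number for all linear coordinates is of order $n^2$, for every even $m\ge4$. We also characterize the gains for which designs based on Hilbert identities converge globally and exponentially for all convex polynomial costs of bounded degree with a unique minimizer.

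## I. Introduction

Consider a system
$$\dot x=\sum_i g_i(J(x))\,u_i^\omega(t),\qquad x\in\mathbb R^n,$$
where the cost $J$ is available only through measurements and the inputs $u_i^\omega$ oscillate at a high frequency $\omega$. In Lie bracket extremum seeking (ES), the vector fields and inputs are chosen so that the limiting motion as $\omega\to\infty$ leads to the minimizer of $J$.

First-order brackets produce a gradient flow [1], which converges only polynomially at a flat minimum [2]. Higher-order brackets [3] give access to higher derivatives and recover an exponential rate when the degree of the minimum is known [4]. Grushkovskaya and Eisa [5] excite several orders at once and obtain the Lie bracket system
$$\dot{\bar x}=-\sum_{k=0}^q\gamma_k\mathcal D_{2k+1}J(\bar x),\qquad \mathcal D_NJ=(\partial_1^NJ,\dots,\partial_n^NJ)^\top,\quad\gamma_k>0.\tag{1}$$
With $n$ dither pairs per order, it handles separable costs whose coordinates have different, unknown degrees up to $2q+2$.

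Coupled costs are harder. The averaged system of classical ES can be unstable for a quartic cost [6]. The closest work to ours is [7], which treats a discrete-time method using one bracket order at a time. It shows that coordinate probing can diverge on a coupled quartic. It also shows that isotropic sets of directions generate the gradient of an iterated Laplacian, which gives descent when the leading form of the cost is convex. Related sets, spherical designs, are used for gradient estimation in [8].

**Motivation & Contribution.** A model-free controller does not know the coordinates in which the cost separates. How many dither pairs does it need in order to work in all of them? Isotropic sets are known to be large [9], [10], but this does not exclude a small non-isotropic set, since stability is a much weaker requirement than an algebraic identity.

Call a design *collocated* if each pair acts along the direction that it probes, with a positive gain, as in [4], [5], [7]. For even $m\ge4$, we obtain the following counts of pairs of order $m-1$.

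| Design | Unknown change of coordinates | Least number of pairs |
|---|---|---|
| collocated | orthogonal | $\Theta(n^{m/2})$ (Theorem 1) |
| collocated | linear | exactly $\mathcal N(n,m)$ (Corollary 1) |
| unrestricted | linear | between $n(n+1)/2$ and $mn^2$ (Corollary 2) |

Here $\mathcal N(n,m)$ is the least number of $m$th powers of real linear forms whose sum is $\|\xi\|^m$. We also prove that, for $n\ge3$, isotropy is necessary in the single-order setting of [7], up to weights and a linear change of variables (Proposition 1). Finally, we determine which gains allow isotropic designs of different orders to be combined (Theorem 3).

## II. Problem Statement and Main Idea

Let $n\ge2$, $q\ge1$ and $N_k=2k+1$. A *design* consists, for each $k=0,\dots,q$, of $r_k$ probing directions $v_{jk}\in\mathbb R^n$ and as many actuation directions $w_{jk}\in\mathbb R^n$. It defines the ES system
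$$\dot x=\sum_{k=0}^q\sum_{j=1}^{r_k}\big(v_{jk}u_{1jk}^\omega(t)-J(x)\,w_{jk}u_{2jk}^\omega(t)\big).\tag{2}$$
With the inputs of Section III-D, its Lie bracket system is
$$\dot{\bar x}=-F(\bar x),\qquad F=\sum_{k,j}w_{jk}(v_{jk}^\top\nabla)^{N_k}J.\tag{3}$$
The design is collocated if $w_{jk}=\gamma_{jk}v_{jk}$ with $\gamma_{jk}>0$. System (1) corresponds to $v_{jk}=e_j$ and $w_{jk}=\gamma_ke_j$.

Let $\mathcal S$ be the class of costs
$$J(x)=\sum_{i=1}^n\frac{(b_i^\top x)^{2k_i+2}}{(2k_i+2)!},\qquad k_i\in\{0,\dots,q\},$$
where $b_1,\dots,b_n$ is a basis. Let $\mathcal S^\perp$ be the subclass with pairwise orthogonal $b_i$, of arbitrary lengths. Placing the minimizer at $0$ loses nothing, since (3) commutes with translations.

Define
$$L_k(\xi)=\sum_{j=1}^{r_k}w_{jk}(v_{jk}^\top\xi)^{N_k}.$$
For $J\in\mathcal S$, the chain rule gives $F(0)=0$ and
$$A:=DF(0)=\sum_{i=1}^nL_{k_i}(b_i)\,b_i^\top.\tag{4}$$
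We say that a design *stabilizes* $J$ if $0$ is locally exponentially stable for (3), that is, if $-A$ is Hurwitz.

To see the difficulty, take $n=6$ and
$$J(x)=\frac1{4!}\sum_{i=1}^6\Big(x_i-\frac13\sum_{l=1}^6x_l\Big)^4.$$
This is $\sum x_i^4/4!$ after an orthogonal change of variables. The line $\bar x=s(1,\dots,1)^\top$ is invariant for (1), and on it
$$\dot s=-\frac{\gamma_0}6s^3+\frac{\gamma_1}9s.$$
Thus the third-order bracket makes the minimizer unstable, whatever the gains.

The main idea is that such a failure is present in every small collocated design. With $m=2k+2$, the probing directions identify $\mathbb R^n$ with a subspace of $\ell_m^{r_k}$. If $r_k\ll n^{m/2}$, this subspace contains three vectors with almost disjoint supports, on which the design behaves like coordinate probing. The remaining dimensions leave room to make a destabilizing triple orthogonal.

## III. Main Results

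### A. Orthogonal Changes of Coordinates

We begin with the geometric step. Its proof uses Lewis' change of density [11] and a truncation in the manner of Kadec and Pełczyński [12]. The threshold $n^{m/2}$ is familiar from Euclidean sections of $\ell_m^r$ [13], and copies of $\ell_m^d$ in large subspaces were studied in [14]. We give a direct argument, because we also need orthogonality for a prescribed inner product.

**Lemma 1.** *For every even $m\ge4$ there is $c(m)>0$ with the following property. Let $a_1,\dots,a_r$ span $\mathbb R^n$, let $r<c(m)n^{m/2}$, and put $L(\xi)=\sum_ja_j(a_j^\top\xi)^{m-1}$. Then there are pairwise orthogonal $b_1,b_2,b_3\in\mathbb R^n$ with*
$$\det\big(b_i^\top L(b_l)\big)_{i,l=1}^3<0.$$

*Proof.* We may discard zero vectors $a_j$. Define $R$ by $R^m=n^{m/2}/(12\cdot4^mr)$. It suffices to prove the claim when $R$ exceeds a constant depending on $m$. Since $R\le\sqrt n$, we may assume $n\ge12$. Below, $o(1)$ is bounded by a function of $m$ and $R$ alone that tends to $0$ as $R\to\infty$.

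*Step 1: change of density.* Let $S$ maximize $\det S$ on the compact set
$$\Big\{S\succeq0:\ \sum_j(a_j^\top Sa_j)^{m/2}\le1\Big\},$$
and put $\sigma_j=(a_j^\top Sa_j)^{1/2}$. Then $S\succ0$, and $\mu_j=\sigma_j^m$ defines a probability measure on $\{1,\dots,r\}$. The Lagrange condition is
$$S^{-1}=n\sum_j\sigma_j^{m-2}a_ja_j^\top,$$
where the multiplier is found by multiplying by $S$ and taking traces.

Set $f_\xi(j)=a_j^\top\xi/\sigma_j$, and write $\|\cdot\|_p$ for the norm of $L^p(\mu)$. Then
$$\int f_\xi f_\eta^{m-1}d\mu=\xi^\top L(\eta),\qquad\|f_\xi\|_2^2=\frac{\xi^\top S^{-1}\xi}n,\qquad\|f_\xi\|_\infty\le\sqrt n\,\|f_\xi\|_2,\tag{5}$$
the last by the Cauchy–Schwarz inequality.

Let $\lambda$ be a median eigenvalue of $S^{-1}$. In an ordered orthonormal eigenbasis, pair the $i$th vector with the $(n+1-i)$th. The span of each pair contains a unit vector with $\xi^\top S^{-1}\xi=\lambda$. These vectors span a subspace $W$ of dimension at least $n/2$ on which $\xi^\top S^{-1}\xi=\lambda\|\xi\|^2$. Put $E=\{f_\xi:\xi\in W\}$. Orthogonality in $E\subset L^2(\mu)$ is then the same as Euclidean orthogonality in $W$.

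*Step 2: peaked functions.* Let $K(j,l)=\sum_s\psi_s(j)\psi_s(l)$, where $(\psi_s)$ is an orthonormal basis of $E$. We have $\|K(j,\cdot)\|_2^2=K(j,j)$, so (5) gives $K(j,j)\le n$. Also $\int K(j,j)\,d\mu(j)\ge n/2$. Hence $K(j,j)\ge n/4$ on a set of measure at least $1/3$, and the set
$$\Gamma=\{j:\ K(j,j)\ge n/4,\ \mu_j\ge1/(12r)\}$$
has measure at least $1/4$. The functions $\varphi_j=K(j,\cdot)/\sqrt n\in E$ satisfy
$$\varphi_j(l)=\varphi_l(j),\qquad\|\varphi_j\|_2\le1,\qquad\|\varphi_j\|_m^m\ge\mu_j\varphi_j(j)^m\ge R^m\quad(j\in\Gamma).$$

*Step 3: almost disjoint supports.* Let $U_j=\{l:|\varphi_j(l)|>\sqrt R\}$. By symmetry and Chebyshev's inequality, $\mu\{j:l\in U_j\}\le1/R$ for every $l$.

Draw $j_1,j_2,j_3$ independently from $\mu$ conditioned on $\Gamma$, and put $g_s=\varphi_{j_s}/\|\varphi_{j_s}\|_m$. For $s\ne t$,
$$\mathbb E\int_{U_{j_t}}g_s^m\,d\mu\le4/R.$$
Fix an outcome for which these six integrals have sum at most $24/R$. The part of $g_s$ outside $U_{j_s}$ has $L^m$ norm at most $R^{-1/2}$. Restrict $g_s$ to $U_{j_s}\setminus\bigcup_{t\ne s}U_{j_t}$ and normalize. This gives functions $h_1,h_2,h_3$ with disjoint supports such that
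$$\|h_s\|_m=1,\qquad\|g_s-h_s\|_m=o(1).$$
Note also that $\|g_s\|_2\le1/R$.

*Step 4: a negative determinant.* Let $H$ be the $3\times3$ matrix with diagonal entries $-3$ and all other entries $2$. Put $\hat p_i=\sum_sH_{is}h_s$. Then $\int\hat p_i\hat p_l^{m-1}d\mu=\sum_sH_{is}H_{ls}^{m-1}$, and this matrix has determinant
$$25\,(2^m-3^{m-1})(2^{m-1}+3^{m-1})^2<0.\tag{6}$$
The functions $p_i=\sum_sH_{is}g_s\in E$ satisfy $\|p_i-\hat p_i\|_m=o(1)$ and $\|p_i\|_2\le7/R$. Their Gram matrix $G$ in $L^2(\mu)$ therefore satisfies $G\preceq(13/R)^2I$.

*Step 5: orthogonalization.* The orthogonal complement $E'$ of $p_1,p_2,p_3$ in $E$ has dimension $d\ge n/4$. By (5), evaluation at any point is a functional of norm at most $\sqrt n$ on $E'$. A uniformly distributed unit vector $z\in E'$ thus satisfies
$$\mathbb E\|z\|_m^m\le(m-1)!!\,(n/d)^{m/2}\le2^m(m-1)!!.$$
Averaging over orthonormal triples, we find one, $z_1,z_2,z_3\in E'$, with $\|z_s\|_m^m\le3\cdot2^m(m-1)!!$. Put
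$$Y=\big((13/R)^2I-G\big)^{1/2},\qquad\tilde p_i=p_i+\sum_sY_{is}z_s.$$
The Gram matrix of the $\tilde p_i$ is $(13/R)^2I$. Hence $\tilde p_i=f_{b_i}$ with pairwise orthogonal $b_i\in W$.

Since $|Y_{is}|\le13/R$, we have $\|\tilde p_i-\hat p_i\|_m=o(1)$. Hölder's inequality and (5) give
$$b_i^\top L(b_l)=\int\hat p_i\hat p_l^{m-1}d\mu+o(1).$$
The claim follows from (6). ∎

The matching construction combines sums of signs with error-correcting codes, a device used for cubature in [15]. We need the following fact [16]: for any $D,t\ge1$, there are $D$ unbiased random signs, any $2t$ of them independent, on an explicit uniform probability space with at most $2(2D)^t$ points.

**Theorem 1.** *There are constants $\underline C,\overline C>0$, depending only on $q$, such that the following hold.*

*(a) If a collocated design stabilizes all $J\in\mathcal S^\perp$ with $k_1=\dots=k_n=k$, then $r_k\ge\underline C\,n^{k+1}$.*

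*(b) For any $\gamma_0,\dots,\gamma_q>0$, there is a collocated design with $r_k\le\overline C\,n^{k+1}$ for all $k$ that stabilizes every $J\in\mathcal S^\perp$. More precisely, all solutions of (3) satisfy*
$$\dot V\le-\tfrac12\|\nabla V\|^2,\qquad\|\bar x(t)\|^2\le\frac2\lambda V(\bar x(0))\,e^{-\lambda t},$$
*where $V=\sum_k\gamma_k\big(\Delta^kJ-\Delta^kJ(0)\big)$ and $\lambda=\min_i\gamma_{k_i}\|b_i\|^{2k_i+2}$.*

*Proof.* (a) By (4), the vectors $v_{jk}$ must span $\mathbb R^n$, which settles $k=0$. For $k\ge1$, put $m=2k+2$ and $a_j=\gamma_{jk}^{1/m}v_{jk}$, and suppose $r_k<c(m)n^{m/2}$.

The $3\times3$ matrix in Lemma 1 has a negative eigenvalue. So does $\sum_{i\le3}L_k(b_i)b_i^\top$, which has the same nonzero eigenvalues. Complete $b_1,b_2,b_3$ to an orthogonal basis by sufficiently short vectors. Then $A$ has an eigenvalue with negative real part, a contradiction.

(b) Fix $k$ and an integer $\ell$, to be chosen depending only on $q$. Take $(2k+2)$-wise independent signs $\varepsilon_{is}$, $i\le n$, $s\le\ell$, on a space with $r_k\le2(2n\ell)^{k+1}$ points. Define the random vector $X$ by $X_i=\ell^{-1/2}\sum_s\varepsilon_{is}$. Let $v_{jk}$ be its value at the $j$th point, and let $\gamma_{jk}=\gamma_k/(r_kN_k!!)$. Then
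$$L_k(\xi)=\frac{\gamma_k}{N_k!!}\,\mathbb E\big[X(\xi^\top X)^{N_k}\big].$$
Each monomial here involves at most $2k+2$ signs, so we may compute with fully independent ones. For these,
$$\mathbb E\big[X_ie^{t\xi^\top X}\big]=\sqrt\ell\,\tanh\Big(\frac{t\xi_i}{\sqrt\ell}\Big)\exp\Big(\ell\sum_l\log\cosh\frac{t\xi_l}{\sqrt\ell}\Big).$$
Let $\|\xi\|=1$. Since $\sum_l\xi_l^{2p}\le1$, each Taylor coefficient in $t$ of the exponential factor differs from that of $e^{t^2/2}$ by $O(1/\ell)$, uniformly in $n$ and $\xi$. Comparing coefficients of $t^{N_k}$ gives
$$\gamma_k^{-1}L_k(\xi)=\xi+\sum_{p=1,3,\dots,N_k}\theta_p(\xi)\,\xi^{\circ p},\qquad|\theta_p(\xi)|\le C_q/\ell,$$
where the $\theta_p$ are scalars and $\circ p$ denotes the entrywise power.

Let $B$ be the orthogonal matrix with columns $b_i/\|b_i\|$, and let $L_k(B)$ be obtained by applying $L_k$ to each column. The matrix $B^{\circ p}$ is a submatrix of $B^{\otimes p}$, so its operator norm is at most $1$. For sufficiently large $\ell=\ell(q)$, it follows that
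$$B^\top L_k(B)=\gamma_k(I+E_k),\qquad\|E_k\|\le\frac1{2q+2}.$$

In the coordinates $y=B^\top\bar x$ we have $J=\sum_iJ_i(y_i)$. With $\phi_k=\big(\gamma_kJ_i^{(N_k)}(y_i)\big)_{i=1}^n$,
$$\dot y=-\sum_k(I+E_k)\phi_k,\qquad\nabla V=\sum_k\phi_k.$$
The $i$th entry of each $\phi_k$ is zero or has the sign of $y_i$. Thus $\|\phi_k\|\le\|\nabla V\|$, which yields $\dot V\le-\frac12\|\nabla V\|^2$. Finally, $\nabla^2V\succeq\lambda I$ gives $\lambda\|y\|^2\le2V\le\|\nabla V\|^2/\lambda$, and the decay estimate follows. ∎

If the axes of the cost were known, (1) written in those axes would give $\dot V=-\|\nabla V\|^2$ for the same $V$. The design in (b) therefore keeps at least half of the ideal dissipation, both far from the minimizer and close to it.

### B. Arbitrary Linear Changes of Coordinates

The directions in Theorem 1(b) are only approximately isotropic. For the larger class $\mathcal S$, stability forces exact identities. Write $L_0(\xi)=M\xi$.

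**Theorem 2.** *If a design stabilizes all $J\in\mathcal S$, then $\det M>0$ and*
$$L_k(\xi)=P_k(\xi)M\xi,\qquad k=0,\dots,q,\tag{7}$$
*where $P_k$ is a form of degree $2k$ that is positive for $\xi\neq0$. Conversely, if (7) holds with such forms and $M=M^\top\succ0$, then $0$ is globally exponentially stable for (3) for every $J\in\mathcal S$.*

*Proof.* Let $B=[b_1,\dots,b_n]$. Stability requires $\det A>0$. For quadratic costs $A=MBB^\top$, so $\det M>0$.

Fix $k$ and $\xi\ne0$, and put $z=M^{-1}L_k(\xi)$. Given $\eta$ with $\eta^\top\xi>0$, take $b_1=\xi$ and $k_1=k$. Let $b_2,\dots,b_n$ be a basis of $\eta^\perp$, with $k_2=\dots=k_n=0$. Then $A=M[z,b_2,\dots,b_n]B^\top$, and
$$\det A=\det M\,(\det B)^2\,\frac{\eta^\top z}{\eta^\top\xi}.$$
Thus $\eta^\top z>0$ whenever $\eta^\top\xi>0$, so $z$ is a positive multiple of $\xi$. The polynomial identity $z_1\xi_2=z_2\xi_1$ shows that the multiplier $z_1/\xi_1$ is a polynomial.

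Conversely, (7) gives $F=M\nabla V$ with $V=\sum_kP_k(\nabla)J$. For $J\in\mathcal S$, the function $V$ is a nonnegative combination of even powers of the $b_i^\top x$. Its quadratic part is $\frac12\sum_iP_{k_i}(b_i)(b_i^\top x)^2$. Hence $x^\top\nabla V\ge\lambda\|x\|^2$ for some $\lambda>0$, and $\bar x^\top M^{-1}\bar x$ decays exponentially. ∎

**Corollary 1.** *A collocated design stabilizes all $J\in\mathcal S$ if and only if $M\succ0$ and, for some $c_k>0$,*
$$\sum_{j=1}^{r_k}\gamma_{jk}(v_{jk}^\top\xi)^{2k+2}=c_k(\xi^\top M\xi)^{k+1},\qquad k=0,\dots,q.\tag{8}$$
*The least possible $r_k$ is $\mathcal N(n,2k+2)$.*

*Proof.* Here $M$ is symmetric and positive semidefinite. Moreover, $L_k=\nabla\Phi_k/(2k+2)$, where $\Phi_k$ is the left side of (8). By (7), $\Phi_k$ is a positive constant on the connected ellipsoid $\xi^\top M\xi=1$. Homogeneity gives (8). Conversely, differentiating (8) gives (7).

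Replacing $\xi$ by $M^{-1/2}\xi$ in (8) shows that $r_k\ge\mathcal N(n,2k+2)$. Minimal identities with $M=I$ attain all these bounds at once. ∎

Identities (8) are known as Hilbert identities. They are equivalent to isometric embeddings $\ell_2^n\to\ell_{2k+2}^{r_k}$, and $\mathcal N(n,2k+2)\ge\binom{n+k}{k+1}$; see [9], [10]. Optimal choices include the six diagonals of the icosahedron for $(n,k)=(3,1)$ and the $120$ root lines of $E_8$ for $(n,k)=(8,2)$.

The proof of Theorem 2 uses costs with two different degrees. For $n\ge3$, knowing the degree in advance does not help.

**Proposition 1.** *Let $n\ge3$ and fix $k$. If a collocated design stabilizes all $J\in\mathcal S$ with $k_1=\dots=k_n=k$, then (8) holds for this $k$ with some matrix $M\succ0$.*

*Proof.* By (4), $\det L_k(B)\det B>0$ for nonsingular $B$. A singular $B$ is a limit of matrices with either sign of determinant, so $\det L_k(B)=0$ for singular $B$.

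In particular, $L_k$ maps independent vectors to independent vectors. It also maps dependent triples to dependent triples. Otherwise we could complete the three images to a basis by further values of $L_k$, obtaining a singular $B$ with $\det L_k(B)\neq0$.

Thus $L_k$ induces a continuous injection of $\mathbb{RP}^{n-1}$ into itself, which is onto by invariance of domain. It preserves collinearity in both directions. By the fundamental theorem of projective geometry, such a bijection is induced by a nonsingular matrix $M$. Changing the sign of $M$ if necessary, we get $L_k(\xi)=P(\xi)M\xi$ with $P>0$ away from $0$.

Since $L_k$ is a gradient, the one-form $\alpha=(M\xi)^\top d\xi$ satisfies $\alpha\wedge d\alpha=0$. The two-form $d\alpha$ is constant, while $\alpha$ runs through all covectors as $\xi$ varies. As $n\ge3$, this forces $d\alpha=0$, that is, $M=M^\top$. Finally, $\xi^\top L_k(\xi)\ge0$ gives $M\succ0$, and we conclude as in Corollary 1. ∎

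Without collocation, $L_k$ need not be a gradient, so $P_k$ can be chosen sparse. The exponent of $n$ then no longer depends on the degree.

**Corollary 2.** *Every design that stabilizes all $J\in\mathcal S$ has $r_k\ge n(n+1)/2$ for $k\ge1$. For any $\gamma_k>0$, there is such a design with $r_0=n$ and $r_k\le(2k+2)n^2$, whose Lie bracket system is*
$$\dot{\bar x}=-\nabla\Big(\gamma_0J+\sum_{k=1}^q\gamma_k\sum_{i=1}^n\partial_i^{2k}J\Big)(\bar x).\tag{9}$$

*Proof.* If $r_k<n(n+1)/2$, a nonzero quadratic form $g(\xi)=\xi^\top G\xi$, with $G=G^\top$, vanishes at all $v_{jk}$. Then $g(\nabla)L_k=0$, and (7) gives
$$0=g(\nabla)(P_k\xi)=\xi\,g(\nabla)P_k+2G\nabla P_k.$$
Take the divergence of the first equality. Since $\operatorname{div}(P_k\xi)=(n+2k)P_k$, we obtain $g(\nabla)P_k=0$. Hence $G\nabla P_k=0$. By Euler's identity, $P_k$ vanishes on the range of $G$, contradicting its positivity.

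For the construction, use coordinate pairs for $k=0$. For $k\ge1$, choose distinct $t_0,\dots,t_{N_k}$ and weights $\alpha_s$ such that $\sum_s\alpha_sp(t_s)=p'(0)$ for all polynomials $p$ of degree at most $N_k$. Use the pairs
$$v=e_i+t_se_l,\qquad w=\frac{\gamma_k\alpha_s}{N_k}e_l,\qquad1\le i,l\le n,\quad0\le s\le N_k.$$
Then $L_k(\xi)=\gamma_k\big(\sum_i\xi_i^{2k}\big)\xi$, and Theorem 2 applies. ∎

### C. Extension to Convex Polynomial Costs

Suppose that (8) holds. After a linear change of variables, $M=I$, and (3) becomes
$$\dot{\bar x}=-\nabla V(\bar x),\qquad V=\sum_{k=0}^qc_k\Delta^kJ,\qquad c_k>0.\tag{10}$$
Each term separately is the field studied in [7]. On $\mathcal S$, all positive gains work. For general convex costs the orders interact, and the gains must satisfy a moment condition. Similar Hankel conditions describe operators preserving nonnegative univariate polynomials [17].

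Let $\mathcal C$ be the class of convex polynomials of degree at most $2q+2$ with a unique minimizer. Put
$$d_0=1,\qquad d_k=2^kk!\,n(n+2)\cdots(n+2k-2),\qquad s_k=c_kd_k.$$

**Theorem 3.** *System (10) has a globally exponentially stable equilibrium for every $J\in\mathcal C$ if and only if*
$$(s_{i+j})_{0\le i,j\le\lfloor q/2\rfloor}\succeq0,\qquad(s_{i+j+1})_{0\le i,j\le\lfloor(q-1)/2\rfloor}\succeq0.\tag{11}$$

*Proof.* Define $\Lambda(\sum_{k\le q}p_kz^k)=\sum_kp_ks_k$. A polynomial of degree at most $q$ is nonnegative on $[0,\infty)$ exactly when it is a sum of terms $a(z)^2$ and $za(z)^2$ of degree at most $q$. Thus (11) says that $\Lambda$ is nonnegative on these polynomials.

Let $f$ be a polynomial of degree at most $2q$. By Pizzetti's formula, its mean over the sphere of radius $\rho$ about $x$ is $p(\rho^2)$, where $p(z)=\sum_kz^k\Delta^kf(x)/d_k$. Therefore
$$\sum_kc_k\Delta^kf(x)=\Lambda(p).\tag{12}$$

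*Sufficiency.* Fix $x$ and $v\ne0$, and take $f=v^\top\nabla^2J\,v\ge0$. We claim that $p>0$ on $(0,\infty)$.

Otherwise $f$ vanishes on a sphere. Since $\nabla^2J\succeq0$, we have $\nabla^2J\,v=0$ there, so $\partial_vJ$ is constant on this connected sphere. It is monotone on chords parallel to $v$, hence constant on the ball. Being a polynomial, it is constant on $\mathbb R^n$. Its value at the minimizer is $0$, which contradicts uniqueness of the minimizer.

It follows that $p(z)\ge\epsilon z^j$ on $[0,\infty)$, with $j=\deg p$ and some $\epsilon>0$. By (12), $v^\top\nabla^2V(x)v\ge\epsilon s_j>0$. So $\nabla^2V\succ0$ everywhere.

By equivalence of norms, there is $\beta>0$ such that $\int_0^1h\ge\beta h(0)$ for all nonnegative polynomials $h$ of degree at most $2q$. Applying this along a segment gives
$$(x-x')^\top\big(\nabla V(x)-\nabla V(x')\big)\ge\beta\,(x-x')^\top\nabla^2V(x')(x-x').$$
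With $x'=0$, this shows that $V$ is coercive, so it has a minimizer $x^\dagger$. With $x'=x^\dagger$, it gives
$$\|\bar x(t)-x^\dagger\|\le e^{-\lambda t}\|\bar x(0)-x^\dagger\|,\qquad\lambda=\beta\lambda_{\min}\big(\nabla^2V(x^\dagger)\big).$$

*Necessity.* If (11) fails, then $\Lambda(p)<0$ for some $p$ that is nonnegative on $[0,\infty)$. Adding a small multiple of $1+z^q$, we may assume $p(z)\ge\epsilon(1+z^q)$ there. Write $x=(x_1,y)$ and define
$$J_0(x)=\int_0^{x_1}(x_1-t)\,p(t^2+\|y\|^2)\,dt,\qquad J=J_0+C\big(\|y\|^2+\|y\|^{2q+2}\big).$$
We show that $\nabla^2J\succ0$ for large $C$.

At $\pm e_1$, the Hessian of the leading form of $J_0$ is $p_q\operatorname{diag}\big(1,I/(2q-1)\big)\succ0$. Hence $\nabla^2J_0\succ0$ in a region $|x_1|\ge C_1(1+\|y\|)$.

The Schur complement of the entry $\partial_1^2J_0=p(\|x\|^2)$ in $\nabla^2J_0$ has norm $O(1+\|x\|^{2q})$. Outside that region, this is $O(1+\|y\|^{2q})$. The added term increases the Schur complement by at least $2C(1+\|y\|^{2q})I$, which proves the claim.

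Thus $J\in\mathcal C$. Since $J$ is even, its minimizer $0$ is an equilibrium of (10). By (12), $\partial_1^2V(0)=\Lambda(p)<0$, so this equilibrium is unstable. ∎

**Remark 1.** Condition (11) is automatic for $q=1$. For $q=2$ it reads $2(n+2)c_0c_2\ge nc_1^2$. The gains $c_k=\tau^k/k!$, $\tau>0$, satisfy it for all $n$ and $q$, because then $s_k=\mathbb E\|\sqrt{2\tau}Z\|^{2k}$ for a standard Gaussian vector $Z$. Integrating against $e^{-\tau}d\tau$ shows that $c_k\equiv1$ also works.

**Remark 2.** If $J$ is even about its minimizer $x^*$, then $x^\dagger=x^*$. In general the two points differ. Replacing $c_k$ by $\epsilon^{2k}c_k$ preserves (11). As $\epsilon\to0$, the convex functions $V$ then tend to $c_0J$ locally uniformly, so $x^\dagger\to x^*$.

### D. Extremum Seeking Design

It remains to pass from (3) to (2). We use the inputs of [4], [5]:
$$u_{1jk}^\omega=\omega^{\frac{N_k}{N_k+1}}\cos(\kappa_{jk}\omega t),\qquad u_{2jk}^\omega=\omega^{\frac{N_k}{N_k+1}}(-1)^kN_k!\,(2\kappa_{jk})^{N_k}\sin(N_k\kappa_{jk}\omega t).$$
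The integers $\kappa_{jk}\ge1$ are subject to the non-resonance condition of [5].

**Assumption 1.** *If integers $\alpha_{jk},\beta_{jk}$ satisfy $\sum(|\alpha_{jk}|+|\beta_{jk}|)\le2q+2$ and $\sum(\alpha_{jk}+N_k\beta_{jk})\kappa_{jk}=0$, then $\alpha_{jk}+N_k\beta_{jk}=0$ for all $j,k$.*

For example, distinct powers of $(2q+2)^2$ satisfy it. The next statement extends the transfer argument of [4], [5] to arbitrary pairs of directions. We include a proof for completeness.

**Proposition 2.** *Let Assumption 1 hold, let $J$ be smooth, and let $x^\dagger$ be an equilibrium of (3).*

*(a) Suppose $\|\bar x(t)-x^\dagger\|\le Ce^{-\lambda t}\|\bar x(0)-x^\dagger\|$ whenever $\|\bar x(0)-x^\dagger\|\le\delta$, where $C,\lambda,\delta>0$. Then, for every $\rho>0$ and all large $\omega$, the solutions of (2) starting in that ball satisfy*
$$\|x(t)-x^\dagger\|\le Ce^{-\lambda t/2}\|x(0)-x^\dagger\|+\rho,\qquad t\ge0.$$

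*(b) If $x^\dagger$ is unstable for (3), there are a fixed ball about $x^\dagger$ and initial points arbitrarily close to $x^\dagger$ from each of which the solution of (2) leaves that ball for all large $\omega$.*

*Proof.* Use the time $\theta=\omega t$ and number the inputs by $p$. Up to constant factors, they are $\omega^{-1/(N_k+1)}\sin(\nu_p\theta+\varphi_p)$. Treat the phases $\varphi_p$ as variables. For a word $\mathsf w$ in the inputs, let $I_{\mathsf w}(\varphi)$ be the iterated integral of the corresponding sines over $[0,2\pi]$.

Call $\mathsf w$ *resonant* if, for some pair $(j,k)$, it contains the first input at least $N_k$ times and the second at least once. We claim that $I_{\mathsf w}\equiv0$ for all non-resonant words of length $1,\dots,2q+2$.

This is clear for length one, and we proceed by induction. The quantity $I_{\mathsf w}(\varphi+\tau\nu)$ is the iterated integral over $[\tau,\tau+2\pi]$. Its derivative in $\tau$ is a combination of the integrals of two shorter non-resonant words, so it vanishes. Hence $I_{\mathsf w}$ contains only harmonics $e^{i\zeta^\top\varphi}$ with $\zeta^\top\nu=0$. Moreover, $|\zeta_p|$ is at most the number of occurrences of $p$ in $\mathsf w$. Assumption 1 then forces $\zeta=0$, so $I_{\mathsf w}$ is constant. At $\varphi=0$, the integrated input path on $[\pi,2\pi]$ retraces the path on $[0,\pi]$, and all its iterated integrals vanish. This proves the claim.

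Put $T=2\pi/\omega$ and $\epsilon=\omega^{-1/(2q+2)}$. In the Chen–Fliess expansion up to length $2q+2$, the remainder is $O(T\epsilon)$. So is the contribution of any resonant word with a letter beyond the required $N_k+1$.

For each pair, the remaining words form the term that is linear in $w_{jk}$ and of degree $N_k$ in $v_{jk}$. Omitting indices on $v,w,\kappa,N$, this term is
$$-\frac{(-1)^k2^N}{\omega}\,w\,(v^\top\nabla)^NJ(x^0)\int_0^{2\pi}\sin^N(\kappa\theta)\sin(N\kappa\theta)\,d\theta=-Tw(v^\top\nabla)^NJ(x^0).$$
Thus $x(T)=x^0-TF(x^0)+O(T\epsilon)$, uniformly on compact sets, and the displacement within a period is $O(\epsilon)$. By the discrete Gronwall inequality, solutions of (2) and (3) with the same initial point differ by $O(\epsilon)$ on bounded time intervals, as long as the latter stay in a fixed compact set. This gives (b).

For (a), take $x^\dagger=0$ and choose $\tau_0\ge1$ with $Ce^{-\lambda\tau_0/2}\le1$. Let $\tau\in[\tau_0,\tau_0+1]$ be a multiple of $T$. For large $\omega$, induction shows that $x(i\tau)$ stays in the $\delta$-ball and
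$$\|x((i+1)\tau)\|\le e^{-\lambda\tau/2}\|x(i\tau)\|+O(\epsilon).$$
Hence $\|x(i\tau)\|\le e^{-\lambda i\tau/2}\|x(0)\|+O(\epsilon)$, uniformly in $i$. Comparing with (3) on each interval $[i\tau,(i+1)\tau]$ gives the estimate. ∎

## IV. Examples

### A. A planar cost with two local degrees

Consider
$$J(x)=\frac{(x_1+2x_2)^4}{4!}+\frac{(x_1+4x_2)^2}2.$$
For the coordinate design (1), formula (4) gives $\det A=-8\gamma_0\gamma_1$. The minimizer is therefore a saddle for all gains.

Now keep the first-order pairs, with $\gamma_0=1$. Use three collocated third-order pairs along unit vectors $60^\circ$ apart, each with gain $8/9$. Then $L_1(\xi)=\|\xi\|^2\xi$ and
$$A=\begin{pmatrix}6&14\\14&36\end{pmatrix}\succ0.$$
By Theorem 2, this design gives global exponential stability on all of $\mathcal S$ for $q=1$. By Corollary 2, no design with two third-order pairs does so.

### B. Degree eight in high dimension

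Let $n=100$ and $q=3$. A collocated design that stabilizes all of $\mathcal S$ needs at least $\binom{103}4=4\,421\,275$ seventh-order pairs. The design (9) stabilizes the same class with at most $80\,000$.

## V. Conclusion and Future Work

For collocated high-order ES, not knowing the orientation of a separable cost of degree $m$ raises the required number of dither pairs from $n$ to $\Theta(n^{m/2})$. Not knowing its linear coordinates forces an exact Hilbert identity. Separating probing from actuation reduces the count to $\Theta(n^2)$ for every even $m\ge4$, with the same input signals.

Two questions remain open here. We do not know whether a non-collocated design can handle all rotations with $o(n^2)$ pairs. Nor do we know the least number of non-collocated pairs for the full convex class $\mathcal C$. Our results also concern the limit of large $\omega$, and we have not estimated how the required frequency grows with $n$.
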